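# Implicit Online Learning with a Capped Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The mistake bound of ILK (implicit online learning with kernels) charges the comparator its full hinge loss, so a single outlier can cost as many mistakes as the inverse margin. We give a deterministic learner, built from branching implicit updates, that satisfies the same bound with the same constants when the loss of each example is capped at a constant. This is possible for every learning rate but one. At the exceptional rate we show that a cap $c$ costs a factor $1+e^{-\Theta(c^2)}$. More generally, we determine all pairs of coefficients for which a hinge loss mistake bound survives capping. In particular, Novikoff's bound holds with leading constant one at an additive cost of $O(1)$ per outlier. The results cover binary and multiclass problems. The learner does not run in polynomial time.

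**Keywords:** Online Learning, Implicit Updates, Kernels, Mistake Bounds, Truncated Hinge Loss, Outliers.

## 1. Introduction

In online classification a learner receives an instance $x_t\in\mathcal X$, predicts a label from a finite set $\mathcal Y$, and is then told the correct label $y_t$. Let $M$ be its number of mistakes. We compare $M$ with the hinge loss

$$L(x_t,y_t,f)=\max_{y\ne y_t}\big(\rho-f(x_t,y_t)+f(x_t,y)\big)_+ \tag{1}$$

of a function $f$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $k$. Here $\rho>0$, and we assume

$$\|k((x,y),\cdot)-k((x,y'),\cdot)\|\le R\quad\text{for all }x,y,y'. \tag{2}$$

Binary classification is the case $k((x,y),\cdot)=\frac y2k(x,\cdot)$ with $y=\pm1$, where (2) reads $k(x,x)\le R^2$. The additive multiclass hinge loss is at least (1), so all our upper bounds apply to it as well. For a *cap* $c\in(0,\infty]$ write

$$U=\frac{R\|f\|}{\rho},\qquad \Lambda_c=\Lambda_c(f)=\sum_t\min\Big\{c,\frac{L(x_t,y_t,f)}{\rho}\Big\}.$$

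ILK moves from $f_t$ to the minimizer of $\frac12\|f-f_t\|^2+\frac{\eta\rho}{R^2}L(x_t,y_t,f)$, where $\eta>0$ is a normalized learning rate. The main result of Vishwanathan and Cheng (Theorems 2 and 4) is that, for every $f$,

$$M\le\max\{1/\eta,1\}\,\big(U^2+2\eta\Lambda_\infty\big). \tag{3}$$

Their multiclass statement takes $R$ to bound the individual features, but it has to be read with $R$ as in (2). Indeed, with features $\pm x$ and $T$ orthonormal instances, any deterministic learner can be made to err $T$ times, although some $f$ with $\|f\|^2=\rho^2T/4$ has zero loss.

Call a triple $(a,b,c)$ with $a,b>0$ *attainable* if, for every kernel satisfying (2), some deterministic learner guarantees

$$M\le aU^2+b\Lambda_c\quad\text{on every sequence and for every }f\in\mathcal H.$$

For $c=\infty$ the situation is classical. Put

$$\Gamma(a,b)=\min_{z\in[0,1]}\{az^2+b(1-z)\}.$$

The dual progress argument of Shalev-Shwartz and Singer (2006) shows that $(a,b,\infty)$ is attainable if $\Gamma(a,b)\ge1$, and orthonormal instances show the converse. The lower envelope of these bounds is the Perceptron bound (see Mohri and Rostamizadeh, 2013)

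$$M\le\Pi(U,\Lambda_\infty),\qquad \Pi(U,\Lambda)=\Lambda+U^2/2+U\sqrt{\Lambda+U^2/4}. \tag{4}$$

The coefficients therefore cannot be improved beyond (4). The loss term can, because one example may contribute $1+U$ to $\Lambda_\infty$.

ILK really pays this much. Take the linear kernel on $[-1,1]$, $\rho=\eta=1$, and an integer $U$. Repeat the following block $K$ times, with all labels $+1$: the instance $-1$, and then $U$ copies of the instance $1/U$. ILK makes at least $KU$ mistakes, although $f(x)=Ux$ violates the margin only $K$ times.

### 1.1 Paper Contributions

We determine which mistake bounds remain attainable with a cap that is independent of the kernel, the comparator and the sequence. The main result, Theorem 11, states that

$$(a,b,c)\text{ is attainable for some finite }c\iff \Gamma(a,b)>1,\ \text{ or }\ a=1\text{ and }b>2 .$$

Together with its quantitative versions, it has four consequences.

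- For every $\eta\neq1$, bound (3) is attainable with $\Lambda_c$ in place of $\Lambda_\infty$, where $c$ depends only on $\eta$. No constant changes and no term is added.
- For $\eta=1$ no finite cap works. The best $a$ in $M\le aU^2+2\Lambda_c$ is $1+e^{-\Theta(c^2)}$, and $c=6$ already gives $a\le1.02$.
- If $f$ violates the margin on $K$ examples, then $M\le U^2+O(K)$. In the example above with $K=U^2$, this replaces $U^3$ mistakes by $O(U^2)$.
- The Perceptron bound (4) holds with a capped loss up to a factor $1+\epsilon$ and an additive constant, and $\epsilon$ cannot be zero.

Our learner keeps up to $2^M$ hypotheses. The results thus identify the attainable mistake bounds, but they do not give an efficient replacement for ILK.

## 2. Branching Updates in an RKHS

Put $w=Rf/\rho$, so that $\|w\|=U$. The learner changes its state only after a mistake. It then chooses a label $y'\ne y_t$ and stores the vector

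$$v=\big(k((x_t,y_t),\cdot)-k((x_t,y'),\cdot)\big)/R,$$

which has norm at most one. If $v_1,\dots,v_n$ have been stored, let

$$J_n(w)=a\|w\|^2+b\sum_{i=1}^n\min\{c,(1-\langle w,v_i\rangle)_+\}.$$

By (1), $J_M(w)\le aU^2+b\Lambda_c$.

The analysis of ILK follows one dual lower bound on a convex objective. Since $J_n$ is not convex, we follow a finite family of *candidates*. Each has a value $D$, a reserve $E\ge0$, and the weight

$$\exp\big(\lambda(n-D+E)\big),$$

where $\lambda>0$ is a parameter. Initially there is one candidate, with $D=E=0$. When a vector is stored, every candidate is replaced by one or two children. We require two properties.

- **Covering.** For every $n$ and $w$, some candidate has $D\le J_n(w)$.
- **Balance.** For every candidate and every $\|v\|\le1$, its children under $v$ and its children under $-v$ together have at most twice its weight.

Call a vector *safe* if storing it would not increase the total weight. By balance, at least one of $v$ and $-v$ is safe. Given $x$, call a label $y$ safe if $\big(k((x,y),\cdot)-k((x,y'),\cdot)\big)/R$ is safe for some $y'\ne y$. Of any two labels at least one is safe, so at most one label is unsafe.

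The learner predicts the unsafe label if there is one, and any label otherwise. After a mistake the true label is therefore safe, and the learner stores a corresponding safe vector.

We now describe two kinds of candidates and check covering. Balance is proved in Section 3.

### 2.1 Quadratic Candidates

Here $E=0$, and each candidate has a center $u$, initially $0$. Storing $v$ creates two children.

1. The first child performs the ILK update. Its center $u'$ minimizes $a\|w-u\|^2+b(1-\langle w,v\rangle)_+$, and the minimum is added to $D$.
2. The second child treats the example as an outlier. Its center $u''$ is the projection of $u$ onto $\{w:\langle w,v\rangle\le1-c\}$, and $bc+a\|u''-u\|^2$ is added to $D$. It is omitted if this set is empty.

By induction, for every $w$ some candidate satisfies $D+a\|w-u\|^2\le J_n(w)$. If $\langle w,v\rangle\ge1-c$, the cap is inactive and the first child inherits the inequality by strong convexity. Otherwise the second child inherits it, because $\|w-u\|^2\ge\|w-u''\|^2+\|u''-u\|^2$. This proves covering.

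### 2.2 Deferred Candidates

When $a=1$, the desired bound is an equality on orthonormal examples, so we cannot afford a second child at every step. We will branch only on the part of $v$ that is explained by earlier examples. The rest of $v$ is paid for by a small negative quadratic term.

Let $a=1$ and $b=2(1+\theta)$ with $0<\theta\le1$. Set

$$\kappa=\frac\theta8,\qquad\lambda=\frac\kappa4,\qquad\mu=\frac\kappa{64},\qquad\tau=\sqrt{\frac2\lambda\Big(1+\ln\frac4{\lambda^2}\Big)},$$

$$c=\max\Big\{\tau+10+\frac1\mu,\ 1+\frac{\ln(2/\lambda)}{2\lambda}\Big\}. \tag{5}$$

We use the Huber-type function

$$H(z)=\max_{|\alpha-1|\le\theta}\big\{2\alpha(1-z)-(\alpha-1)^2/\kappa\big\}. \tag{6}$$

It is convex, differentiable and $4$-Lipschitz, and $H(z)\le b(1-z)_+$. For $|1-z|\le8$ it equals $2(1-z)+\kappa(1-z)^2$.

For a positive semidefinite operator $A$ of finite rank let $\varphi(A)=I-(I+A)^{-1}$. This map is operator monotone, $0\preceq\varphi(A)\preceq I$, and $\varphi(A)\preceq A$. For a set $P$ of indices write $A_P=\sum_{i\in P}v_i\otimes v_i$. Let $A_n=A_{\{1,\dots,n\}}$ and $r_i=(I+A_{i-1})^{-1}v_i$. The Sherman–Morrison formula gives

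$$\varphi(A_i)-\varphi(A_{i-1})=\frac{r_i\otimes r_i}{1+\langle v_i,r_i\rangle},\qquad\text{hence}\qquad\sum_{i\le n}r_i\otimes r_i\preceq2\varphi(A_n)\preceq2I. \tag{7}$$

A candidate consists of sets $P,P'\subseteq\{1,\dots,n\}$ and a function

$$F(w)=\|w\|^2+\sum_{i\in P}H(\langle w,v_i\rangle)-\mu\sum_{i\in P'}\langle w,r_i\rangle^2+(\text{affine in }w). \tag{8}$$

Initially $F(w)=\|w\|^2$. By (7), every function of this form is strongly convex. Let $u$ be its minimizer, and define

$$D=F(u),\qquad E=\frac\kappa2\ln\frac{\det(I+A_n)}{\det(I+A_P)}\ge0.$$

Then

$$F(u+h)\ge D+(1-2\mu)\|h\|^2\ge D+\tfrac12\|h\|^2. \tag{9}$$

To store $v=v_{n+1}$, put $m=\langle u,v\rangle$, $r=r_{n+1}$ and $p=v-r=\varphi(A_n)v$. The children are as follows.

- If $m>1$, the only child is $F$.
- If $m<-1$, the children are $F+2(1-\langle w,v\rangle)$ and $F+2c$.
- If $|m|\le1$, let $u'$ minimize $F+H(\langle w,v\rangle)$. The first child is
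$$F_1=F+H(\langle w,v\rangle)-\mu\langle w-u',r\rangle^2,$$
with $n+1$ added to $P$ and $P'$. If $p\ne0$, there is a second child
$$F_2=F+\frac{\tau}{\|p\|^2}\big(\langle w-u,p\rangle+\tau\big).$$

Each child is then *cleaned*. Let $u$ now denote its minimizer. For every $i\in P$ with $|1-\langle u,v_i\rangle|>1$, remove $i$ from $P$ and replace $H(\langle w,v_i\rangle)$ by $2\alpha(1-\langle w,v_i\rangle)$, where $\alpha$ attains (6) at $z=\langle u,v_i\rangle$.

Such a replacement preserves the form (8) and the gradient at $u$, so the minimizer does not move. It raises $D$ by $(\alpha-1)^2/\kappa\ge\kappa$, and raises $E$ by at most $\frac\kappa2\ln2$. Hence cleaning does not increase the weight, and afterwards

$$|1-\langle u,v_i\rangle|\le1\quad\text{for all }i\in P. \tag{10}$$

**Lemma 1** *Deferred candidates have the covering property.*

**Proof** Let $\bar F\ge F$ be obtained from (8) by replacing each $H(z)$ with $b(1-z)_+$. Fix $w$. We show by induction that some candidate has $\bar F(w)\le J_n(w)$. Cleaning cannot increase $\bar F$, since $0\le2\alpha\le b$. So it suffices to find a child in which $\bar F(w)$ grows by at most $b\min\{c,(1-z)_+\}$, where $z=\langle w,v\rangle$.

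This is immediate if $|m|>1$. If $|m|\le1$ and $\langle w-u,p\rangle<-\tau$, the child $F_2$ adds a negative quantity.

In the remaining case take $F_1$, and put $\xi=\langle w-u',r\rangle$. By (9) and the definition of $u'$, we have $\frac12\|u'-u\|^2\le F(u')-F(u)\le4\|u'-u\|$. So $\|u'-u\|\le8$, and since $\|r\|\le1$,

$$z=m+\langle w-u,p\rangle+\langle u'-u,r\rangle+\xi\ge-9-\tau-|\xi|.$$

By (5), $b(1-z-c)_+\le4(|\xi|-1/\mu)_+\le\mu\xi^2$. The increase $b(1-z)_+-\mu\xi^2$ is therefore at most $b\min\{c,(1-z)_+\}$. ∎

## 3. Progress of the Candidates

We now prove balance. The *factor* of a child is its weight divided by the weight of its parent. We must show that the factors under $v$ and $-v$ sum to at most $2$.

### 3.1 Quadratic Candidates

Let $m=\langle u,v\rangle$. Since $\|v\|\le1$, the two children raise $D$ by at least

$$g(m):=\min_{z\in\mathbb R}\{a(z-m)^2+b(1-z)_+\}\qquad\text{and}\qquad bc+a(m+c-1)_+^2, \tag{11}$$

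respectively.

**Lemma 2** *If $\Gamma=\Gamma(a,b)>1$, quadratic candidates are balanced for some $\lambda>0$ and $c<\infty$.*

**Proof** The function $g$ is nonnegative and convex, and $g(0)=\Gamma$. Hence

$$e^{-\lambda g(m)}+e^{-\lambda g(-m)}\le1+e^{-\lambda(g(m)+g(-m))}\le1+e^{-2\lambda\Gamma}.$$

The factors thus sum to at most $e^\lambda(1+e^{-2\lambda\Gamma})+2e^{\lambda(1-bc)}$. At $\lambda=0$ the first term has value $2$ and derivative $2-2\Gamma<0$. Choose $\lambda$ so that this term is below $2$, and then choose $c$ large. ∎

For $b=2$, the curvature of $g$ and the projection in the second child give a much smaller cap.

**Lemma 3** *Let $c\ge6$ and $\varepsilon=e^{-(c-1)^2/4}$. Quadratic candidates are balanced for $a=1/(1-8\varepsilon)$, $b=2$ and $\lambda=1/4$.*

**Proof** By symmetry assume $m\ge0$, and let $s=\min\{m,1\}$. For all $\alpha\in[0,1]$ and $m'\in\mathbb R$ we have $g(m')\ge2\alpha(1-m')-\alpha^2/a$. Therefore

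$$g(m)\ge(1-s)^2,\qquad g(-m)\ge1+2s+8\varepsilon.$$

Using $\cosh y\le e^{y^2/2}$,

$$e^{s/2-s^2/4}+e^{-s/2}=2e^{-s^2/8}\cosh\Big(\frac s2-\frac{s^2}8\Big)\le2e^{-s^3/16+s^4/128}\le2e^{-s^3/20}.$$

Since $\varepsilon<0.002$, we also have $e^{-s/2}(1-e^{-2\varepsilon})\ge\varepsilon$. So the factors of the two first children sum to at most $2e^{-s^3/20}-\varepsilon$.

For the second children we use (11). If $m\le1$, their factors sum to at most

$$e^{-c^2/4}+e^{-((c-1)^2+2)/4}\le(e^{-11/4}+e^{-1/2})\,\varepsilon\le\varepsilon.$$

If $m>1$, then $s=1$ and they sum to at most $\varepsilon+e^{-11/4}\le\varepsilon+2-2e^{-1/20}$. In both cases the total is at most $2$. ∎

### 3.2 Deferred Candidates

Fix a candidate and a vector $v$, and put

$$d=\langle v,\varphi(A_n)v\rangle,\qquad d_P=\langle v,\varphi(A_P)v\rangle.$$

Both quantities are unchanged when $v$ is negated. They satisfy $0\le d_P\le d\le1$ and $\|p\|^2\le d$. The next lemma shows that overlap with the examples in $P$ yields extra progress.

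**Lemma 4** *For all $\alpha\in[0,2]$ and $h\in\mathcal H$,*

$$F(u+h)-2\alpha\langle h,v\rangle\ge D-\alpha^2\big(1-\kappa d_P/2+4\mu d\big).$$

**Proof** If $\|h\|>7$, the left side is at least $D$ by the first inequality in (9).

If $\|h\|\le7$, then by (10) each term $H(\langle w,v_i\rangle)$ with $i\in P$ is quadratic on the segment from $u$ to $u+h$. Together with (7), this gives

$$F(u+h)\ge D+\langle h,Qh\rangle,\qquad Q=I+\kappa\varphi(A_P)-2\mu\varphi(A_n).$$

The left side of the claim is thus at least $D-\alpha^2\langle v,Q^{-1}v\rangle$. By operator convexity of the inverse,

$$Q^{-1}\preceq\tfrac12\big(I+2\kappa\varphi(A_P)\big)^{-1}+\tfrac12\big(I-4\mu\varphi(A_n)\big)^{-1}\preceq I-\tfrac\kappa2\varphi(A_P)+4\mu\varphi(A_n).$$

The last step uses $(1+y)^{-1}\le1-y/2$ and $(1-y)^{-1}\le1+2y$ for $y\in[0,\frac12]$. ∎

**Lemma 5** *Deferred candidates are balanced.*

**Proof** It suffices to bound the factors before cleaning. Adding $v\otimes v$ to $A$ multiplies $\det(I+A)$ by $1+\|v\|^2-\langle v,\varphi(A)v\rangle$, which lies in $[1,2]$. The logarithm has slope at least $1/2$ on this interval. So in the child $F_1$ the reserve falls by at least $\kappa(d-d_P)/4$. In every other child it rises by at most $\kappa/2\le1/16$.

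*Case $|m|>1$.* The sign with $m>1$ contributes a factor of at most $e^{1.1\lambda}$. For the other sign, Lemma 4 with $\alpha=1$ shows that the first child raises $D$ by at least $3-4\mu$, so its factor is at most $e^{-1.9\lambda}$. The second child has factor at most $e^{\lambda(2-2c)}\le\lambda/2$, by (5). Since $\lambda\le1/32$ and $e^y\le1+y+y^2$ for $|y|\le1$, the sum is at most

$$2-0.8\lambda+4.82\lambda^2+\lambda/2\le2.$$

*Case $|m|\le1$.* The function $F_1$ is convex and has zero gradient at $u'$. Its minimum therefore equals that of $F+H(\langle w,v\rangle)$. Put $\beta=\kappa/(1+\kappa)$ and $\alpha=1-\beta m$. Then $|\alpha-1|\le\theta$ and $\frac12\le\alpha^2\le2$. By (6) and Lemma 4,

$$\begin{aligned}\min F_1-D&\ge2\alpha(1-m)-\alpha^2-\frac{(\alpha-1)^2}\kappa+\frac{\kappa d_P}4-8\mu d\\&=1-2m+\beta m^2+\frac{\kappa d_P}4-\frac{\kappa d}8.\end{aligned}$$

After including the fall of the reserve, the factor of $F_1$ is at most $\exp\big(\lambda(2m-\beta m^2-\kappa d/8)\big)$. Since $2\lambda\le\beta$ and $\kappa=4\lambda$, the sum over both signs is at most

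$$2\cosh(2\lambda m)\,e^{-\lambda\beta m^2}e^{-\lambda^2d/2}\le2e^{-\lambda^2d/2}\le2-\lambda^2d/2. \tag{12}$$

If $F_2$ exists, then $d>0$, and (9) gives $\min F_2\ge D+\tau^2/(2\|p\|^2)\ge D+\tau^2/(2d)$. Let $y=\lambda\tau^2/2=1+\ln(4/\lambda^2)$. Since $y\ge1$ and $d\le1$, the factor of $F_2$ is at most

$$e^{1-y/d}\le d\,e^{1-y}=\lambda^2d/4.$$

Adding this twice to (12) gives at most $2$. ∎

## 4. Mistake Bounds

We first convert covering and balance into a bound on $M$.

**Lemma 6** *If the candidates are covering and balanced, the learner of Section 2 satisfies $M\le aU^2+b\Lambda_c$ for every $f$.*

**Proof** Only safe vectors are stored, so the total weight never exceeds one. After $M$ mistakes, every candidate therefore has $M\le D-E\le D$. By covering, $M\le J_M(w)$ for every $w$. ∎

**Theorem 7** *The following triples are attainable, for any number of labels.*

1. *$(a,b,c)$ whenever $\Gamma(a,b)>1$, for a finite $c$ depending only on $a$ and $b$.*
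2. *$\big(1/(1-8e^{-(c-1)^2/4}),\,2,\,c\big)$ for every $c\ge6$.*
3. *$(1,b,c)$ whenever $b>2$, with $c=O(\theta^{-1}\ln(2/\theta))$ and $\theta=\min\{1,b/2-1\}$.*

**Proof** Apply Lemma 6. Covering was shown in Section 2.1 and Lemma 1. Balance is given by Lemmas 2, 3 and 5, respectively. In part 3, for $b>4$ use the learner for $b=4$. ∎

Suppose that $f$ has positive hinge loss on at most $K$ examples, so that $\Lambda_c\le cK$. Part 3 with $b=4$, where (5) gives $c\le550$, and part 2 with $c=6$ yield learners with

$$M\le U^2+2200K\qquad\text{and}\qquad M\le1.02\,U^2+12K, \tag{13}$$

respectively. Neither needs to know $U$ or $K$. We have not optimized the coefficients of $K$.

A single learner can also follow the whole Perceptron envelope.

**Corollary 8** *For every $\epsilon>0$ there are finite constants $c$ and $C$, depending only on $\epsilon$, and a deterministic learner with $M\le(1+\epsilon)\,\Pi(U,\Lambda_c)+C$ for every $f$.*

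**Proof** For $\eta\in(0,1]$ let $a_\eta=1/(\eta(2-\eta))$ and $b_\eta=2/(2-\eta)$. Then $\Gamma(a_\eta,b_\eta)=1$. Choose an integer $N$ with $(1+1/N)^2\le1+\epsilon$. Apply Lemma 2 to the pairs $(1+1/N)(a_{j/N},b_{j/N})$ for $j=1,\dots,N$, and run the learner on the union of the $N$ families of candidates.

The total weight never exceeds $N$. As in Lemma 6, each of the $N$ bounds therefore holds up to the additive constant $C=(\ln N)/\lambda$, where $\lambda$ is the smallest of the $N$ parameters. Let $c$ be the largest of the caps.

For $f\ne0$ write $\Pi=\Pi(U,\Lambda_c)$ and $\eta=U/\sqrt\Pi\in(0,1]$. Since $\Pi=\Lambda_c+U\sqrt\Pi$, we have $a_\eta U^2+b_\eta\Lambda_c=\Pi$. Rounding $\eta$ up to a multiple of $1/N$ does not increase $a_\eta$, and multiplies $b_\eta$ by at most $1+1/N$. This proves the bound for $f\neq0$, and $f=0$ follows by continuity. ∎

We turn to lower bounds. They use binary labels, the linear kernel on the unit ball of $\ell_2$, and $R=\rho=1$. The adversary always chooses the label opposite to the prediction.

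In the next lemma an instance $x$ may also carry an *offset* $o\in[-1,1]$, and a comparator $w$ gives it the score $\langle w,x\rangle+o$. The adversary uses the offsets as a gambler uses doubling stakes. Either an early label gives it a small profit, or the first example is driven far enough to become an outlier.

**Lemma 9** *Let $0<c<\infty$ and $q=\lceil(c+1)^2\rceil$. Against any deterministic learner, the adversary can play a block of $T\le2q+3$ trials with offsets, in dimension $2q+3$, such that every trial is a mistake and some $w$ has*

$$\|w\|^2+2\Lambda_c(w)\le T-4^{-q-2}.$$

**Proof** Let $\ell=2q+2$. Define

$$\gamma_1=2^{-q-2}/\sqrt q,\qquad\gamma_j=\min\{\gamma_1+\dots+\gamma_{j-1},\,1/\sqrt q\}\quad(2\le j\le\ell).$$

The first $q+3$ terms sum to $1/\sqrt q$, and the other $q-1$ terms equal $1/\sqrt q$. Hence $\sum_j\gamma_j=\sqrt q\ge c+1$ and $\sum_j\gamma_j^2\le1$.

Put $\Delta_1=2^{-\ell-1}$. Since $q\ge2$, we have $\gamma_1^2\le\Delta_1/4$. Define $s_j\in(0,1)$ and $\Delta_{j+1}$ by

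$$2s_j-s_j^2=\Delta_j,\qquad\Delta_{j+1}=\Delta_j+2s_j.$$

As $s_j\le\Delta_j$, we get $1+\Delta_{j+1}=1+2\Delta_j+s_j^2\le(1+\Delta_j)^2$. By induction $\Delta_j\le e^{1/2}-1<2/3$ for $j\le\ell+1$. So the recursion is well defined, and $\sum_{j\le\ell}s_j\le1/3$.

The adversary first presents a unit vector with offset $0$. Let $x_0$ be this vector multiplied by its label. Choose orthonormal $e_1,\dots,e_\ell$ with $\langle x_0,e_j\rangle=-\gamma_j$, which is possible because $\sum_j\gamma_j^2\le1$. Present $e_1,e_2,\dots$ with offsets $o_j=\gamma_j-s_j$. Stop after the first label $-1$ among them, or after $e_\ell$.

We show that in every case some $w$ has cost $\|w\|^2+2\Lambda_c(w)\le T-\Delta_1/2$, which is the claim.

*The first label $-1$ occurs at $e_j$.* Then $T=j+1$. Put

$$w=x_0+\sum_{i<j}e_i-(1-s_j)e_j,\qquad\zeta=\sum_{i<j}\gamma_i-(1-s_j)\gamma_j.$$

We have $\|w\|^2=j+(1-s_j)^2-2\zeta$. The margin of $w$ is $1-\zeta$ on the first example, $1-s_i$ on $e_i$ for $i<j$, and $1$ on $e_j$. If $j\ge2$, then $\zeta\ge0$ and the cost is at most

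$$j+(1-s_j)^2+2\sum_{i<j}s_i=j+1-\Delta_j+(\Delta_j-\Delta_1)=T-\Delta_1.$$

If $j=1$, add $\zeta(x_0+\gamma_1e_1)/(1-\gamma_1^2)$ to $w$. Both margins are then $1$, and the cost is

$$1+(1-s_1)^2+\frac{\zeta^2}{1-\gamma_1^2}\le2-\Delta_1+2\gamma_1^2\le T-\Delta_1/2.$$

*All the $e_j$ have label $+1$.* Then $T=\ell+1$. The vector $w=\sum_j(1-o_j)e_j$ has margin $1$ on every $e_j$, and its capped loss on the first example is at most $c$. Its cost is at most

$$\ell-2\sum_j\gamma_j+\sum_j\gamma_j^2+\sum_j(2s_j+s_j^2)+2c\le\ell-2(c+1)+1+1+2c=T-1.\qquad∎$$

**Theorem 10** *Let $0<c<\infty$, $q=\lceil(c+1)^2\rceil$ and $\delta_c=4^{-q-3}/(2q+3)$. For every deterministic learner there are arbitrarily long sequences in the unit ball of $\ell_2$ on which it errs at every trial, while some $f$ satisfies*

$$U^2+2\Lambda_c\le(1-\delta_c)M.$$

**Proof** Play blocks from Lemma 9 in mutually orthogonal subspaces, and let $w$ be the sum of their comparators. Its cost is at most $(1-4\delta_c)M$.

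To remove the offsets, add one coordinate and put $B=(2\delta_c)^{-1/2}$. Replace an instance $x$ with offset $o$ by $(x,o/B)/\sqrt{1+B^{-2}}$, which lies in the unit ball. The comparator $\sqrt{1+B^{-2}}\,(w,B)$ has the same scores as before. Its cost is at most

$$(1+2\delta_c)(1-4\delta_c)M+B^2+1,$$

and this is at most $(1-\delta_c)M$ once $M$ is large. ∎

The upper and lower bounds now give the characterization.

**Theorem 11** *Let $a,b>0$. The triple $(a,b,c)$ is attainable for some finite $c$ if and only if $\Gamma(a,b)>1$, or $a=1$ and $b>2$. In particular, bound (3) is attainable with a finite cap if and only if $\eta\ne1$. Moreover, for $c\ge6$, the infimum $a^*(c)$ of all $a$ for which $(a,2,c)$ is attainable satisfies*

$$\delta_c\le a^*(c)-1\le9e^{-(c-1)^2/4},$$

*and hence $a^*(c)=1+e^{-\Theta(c^2)}$.*

**Proof** Sufficiency is Theorem 7. For necessity, present $T$ orthonormal instances and contradict every prediction. For $z\in[0,1]$, the comparator $z\sum_ty_tx_t$ forces $T\le(az^2+b(1-z))T$. So $\Gamma(a,b)\ge1$, and in particular $a\ge1$.

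Suppose that $\Gamma(a,b)=1$. If $b>2a$, then $\Gamma(a,b)=a$, so $a=1$ and $b>2$. Otherwise the minimum defining $\Gamma$ is attained at $z=b/(2a)\in(0,1]$. Take the sequence and the comparator $f$ given by Theorem 10 for the cap $c/z$. Since every trial is a mistake, $\Lambda_c(zf)\le(1-z)M+z\Lambda_{c/z}(f)$. Using $bz=2az^2$, we obtain

$$a\|zf\|^2+b\Lambda_c(zf)\le az^2\big(\|f\|^2+2\Lambda_{c/z}(f)\big)+b(1-z)M<\Gamma(a,b)M=M.$$

So no finite cap is possible in this case.

In (3), the pair $(a,b)$ is $(1/\eta,2)$ for $\eta\le1$, where $\Gamma=2-\eta$, and it is $(1,2\eta)$ for $\eta>1$. This gives the second claim.

Finally, if $(a,2,c)$ is attainable, then $a\ge1$ and Theorem 10 forces $a(1-\delta_c)\ge1$. The upper bound on $a^*(c)$ follows from part 2 of Theorem 7. ∎

## 5. Related Work

Bound (3) is due to Vishwanathan and Cheng. Their binary update coincides with the PA-I algorithm of Crammer et al. (2006), and their proof uses the dual progress method of Shalev-Shwartz and Singer (2006). The value $D$ of a candidate plays the role of that dual objective. The separable bound $M\le U^2$ is due to Novikoff (1962).

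Later work strengthened these bounds in several ways. Mohri and Rostamizadeh (2013) allow general convex Lipschitz losses. Orabona et al. (2015) obtain passive-aggressive bounds that improve on the Perceptron bound. Van der Hoeven (2020) and van der Hoeven et al. (2021) use randomized predictions to obtain surrogate regret that is independent of the horizon. All of these charge the comparator a convex loss, so the cost of an outlier grows at least linearly with its distance from the margin.

The capped hinge loss is familiar from batch learning (Collobert et al., 2006; Wu and Liu, 2007). Online, bounded losses can be handled through the margin Littlestone dimension (Ben-David et al., 2009) or through sequential complexities (Rakhlin et al., 2015; Block et al., 2021). These methods give randomized regret bounds with a term that grows with the horizon. Montasser et al. (2025) give dimension-dependent bounds for margin errors.

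The closest earlier results concern deterministic learning with $K$ corrupted labels. Cesa-Bianchi et al. (1996) and Auer and Long (1999) convert a noise-free learner by keeping weighted copies and splitting them after a mistake. We borrow this idea, together with the exponential weights of Littlestone and Warmuth (1994). For classes of Littlestone dimension $d$, Filmus et al. (2023) obtain $2K+O(\sqrt{Kd}+d)$ mistakes. In our setting $U^2$ plays the role of $d$.

Their coefficient of $K$ is smaller than those in (13), but they do not keep the coefficient one on $d$. In fact no general conversion can give $d+O(K)$. The words of a Hamming code of length $n=2^j-1$ can be learned with $n-j$ mistakes by halving, yet one corrupted label allows $n$ mistakes, because the code has covering radius one. The first bound in (13) therefore depends on the geometry of Hilbert space. The log-determinant accounting in its proof is adapted from the analysis of the second-order Perceptron (Cesa-Bianchi et al., 2005).

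## 6. Outlook and Discussion

Among the bounds $M\le aU^2+b\Lambda_\infty$ that a deterministic learner can guarantee, those that fail to survive any finite cap are exactly the Pareto-optimal ones, namely those with $\Gamma(a,b)=1$ and $b\le2$. Even these survive after multiplication by any factor larger than one. The implicit update matters in the two sharp upper bounds: its progress has positive curvature near score zero, and this curvature pays for combining the candidates in Lemmas 3 and 5.

Three questions remain open. First, the constant in the exponent of $a^*(c)-1$ is only located between $1/4$ and $\ln4$. Second, the smallest cap for (3) is $\Theta\big(\sqrt{\ln(1/(1-\eta))}\big)$ as $\eta\uparrow1$, but as $\eta\downarrow1$ there is a gap between the analogous lower bound from Theorem 10 and the cap (5). Third, we do not know how far the running time can be reduced. Even in the batch setting, the known algorithms that compete with margin errors up to a constant factor take time exponential in the inverse margin (see Birnbaum and Shalev-Shwartz, 2012).
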